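# HOW MANY STATES DOES A LOCAL LOWER BOUND NEED? A LOG-SQUARED LAW FOR DISCOUNTED ELEVATOR CONTROL

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Heinz, Rambau and Tuchscherer bound the optimal cost $v_0$ of a discounted Markov decision problem from below by a linear program over a subset of the states. On their elevator benchmark this worked only for short horizons $H=1/(1-\alpha)$, where $\alpha$ is the discount factor. We determine what the best possible subset achieves. We consider one elevator, the waiting-time objective, unbounded queues, and fixed traffic in which some floor has at least two destinations. If the load $\rho$ is below one, the best lower bound from $n$ states is
$$(1+o(1))\min\{v_0,\ (\ln n)^2/(2\sigma^2)\}\qquad(n,H\to\infty),$$
where $\sigma$ is an explicit entropy of the traffic. For a fixed relative error, the logarithm of the necessary number of states is of order $H^{1/2}$, $H^{3/4}$ and $H$ for $\rho<1$, $\rho=1$ and $\rho>1$, respectively. With a large queue capacity $q$ and the state-specific bounds of the benchmark, a small fixed error still requires $\exp(\Omega(\min\{q,\sqrt H\}))$ states.

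*Key words and phrases.* Markov Decision Problem, Linear Programming, Elevator Control, Certificate Size, Entropy.

## 1. INTRODUCTION

A performance guarantee for a policy in a Markov decision problem (MDP) requires a lower bound on the optimal cost. Heinz, Rambau and Tuchscherer [HRT11] obtain one by selecting a set $S$ of states and ignoring all costs after the process leaves $S$. Their general estimate for $|S|$ is exponential in the horizon, and trees show that this can be necessary. For elevator control, column generation found much smaller sets, but conclusive results required the discount factor $0.8$. The treatment of long-term effects is left open in [HRT11, Section 5.7].

One might expect a better choice of $S$ to help, since a well-controlled stable system spends most of its time in few states. However, a lower bound must also hold for a controller that tries to leave $S$. Letting requests accumulate for $t$ steps costs about $t^2$ and spreads the process over $e^{\Omega(t)}$ states. In this paper we show that, for loads below one, an optimized version of this escape is asymptotically the only obstacle. We also find the order of the logarithm of the smallest size at every load.

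### 1.1. Related Work.

The closest work is [HRT11], which supplies both the bounds and the model. Buşoniu and Munos [BM12] give instance-dependent upper estimates for optimistic planning as the error tends to zero at a fixed discount factor. Smallest sufficient subsets are also studied as cores [KM20] and witnessing subsystems [FJB20], and minimizing them is NP-hard. For deterministic search, Dechter and Pearl [DP85] characterize the nodes that must be expanded, and Helmert and Röger [HR08] count such nodes in planning benchmarks. Our question is a stochastic counterpart of theirs. We know of no earlier determination of the horizon dependence of the smallest subset for a controlled queueing model.

Truncations that send the process back into $S$ are classical [CS84, Sen99]; see [IG22] for computable errors for Markov chains. Liu, Xie and Modiano [LXM22] obtain exponentially small errors for controlled queues, assuming a Lyapunov function for the optimal policies of the truncated systems. These works do not address the smallest set with an absorbing boundary.

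We borrow several tools: Eulerian balancing of elevator tours [AK88, HKRW01], quadratic bounds on relative values [Mey97], exponential drift functions [Haj82], and the counting of typical sequences [CT06].

### 1.2. Our contribution.

For one elevator with unbounded queues and traffic of positive destination entropy, we prove the following.

- For $\rho<1$, we find the best lower bound from $n$ states, including its leading constant (Theorem 4.1). Until it reaches the true cost, its leading term depends neither on the discount factor nor on the distances between floors.
- For a fixed relative error, the logarithm of the smallest size has order $\sqrt{v_0}$ at every load. This gives the exponents $1/2$, $3/4$ and $1$ (Theorem 4.4).
- The obstacle is specific to lower bounds with prescribed outside values. For $\rho<1$, upper bounds need only polynomially many states in $H$, and one additional variable removes the dependence on $H$ from the lower bound (Proposition 4.5).

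Theorem 5.1 and Corollary 5.2 extend the obstacle to finite queues and to the improved bounds used in [HRT11].

### 1.3. Outline of the Paper.

Section 2 states the model and the problem. Section 3 collects estimates for the optimal value vector. Section 4 contains the main results. Section 5 applies them to the original benchmark.

## 2. FORMAL PROBLEM STATEMENT

We use the average-waiting-time model of [HRT11, Section 5.1] with one elevator and floors $1,\dots,m$. Each floor has a first-in-first-out queue. A state records the sequence of destinations in each queue, the position of the elevator, and the destination of its load, if any. Elapsed waiting times do not affect this objective and are not stored.

In one step, an empty elevator waits, moves by one floor, or loads the first request at its floor. A loaded elevator moves toward its destination, or drops the request if it is there. After the action, at most one request is released. It goes from $f$ to $d\ne f$ with probability $\lambda_{fd}$, independently of the past. Put $\lambda_f=\sum_d\lambda_{fd}$ and $\lambda=\sum_f\lambda_f$. We assume $0<\lambda<1$.

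Let $n_f(i)$ be the length of queue $f$ in state $i$, and call $|i|=\sum_fn_f(i)$ the *level* of $i$. The stage cost $c_i(a)$ is $|i|-1$ if action $a$ loads a request, and $|i|$ otherwise. Queues are unbounded unless a capacity $q$ is mentioned. With capacity $q$, a request meeting a full queue is rejected, which adds at most a fixed penalty $c_p$ to the stage cost.

The initial state $i_0$ is the empty system with the elevator at floor 1. The state space $\mathbb S$ consists of the states reachable from $i_0$. Since $\lambda<1$, it contains every combination of a reachable elevator configuration with queues of possible requests. At most $e^{C(1+r)}$ states have level at most $r$.

**Load and entropy.** For a nonnegative vector $x=(x_{fd})$ and the gap between floors $b$ and $b+1$, let $x_b^\uparrow=\sum_{f\le b<d}x_{fd}$ and $x_b^\downarrow=\sum_{d\le b<f}x_{fd}$. Define
$$w(x)=2\sum_{f,d}x_{fd}+2\sum_b\max\{x_b^\uparrow,x_b^\downarrow\}=\sum_{f,d}x_{fd}(|f-d|+2)+\sum_b|x_b^\uparrow-x_b^\downarrow| .$$
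This function is monotone, positively homogeneous, and $2m$-Lipschitz in the $\ell_1$-norm. The *load* is $\rho=w(\boldsymbol\lambda)$, where $\boldsymbol\lambda=(\lambda_{fd})$.

The *information* of a request $(f,d)$ is $\iota=\ln(\lambda_f/\lambda_{fd})$. Its mean given $f$ is the entropy $h_f$ of the destination. Sums over $f$ omit floors with $\lambda_f=0$. We set
$$\sigma^2=\sum_f\lambda_fh_f^2$$
and assume $\sigma>0$, which means that some floor has two possible destinations.

**Induced bounds.** Let $\alpha\in[1/2,1)$ and $H=1/(1-\alpha)$. Write $v$ for the optimal value vector, $v_0=v_{i_0}$, and $\mathbb E_{ia}[x]=\sum_jp_{ij}(a)x_j$. A *strategy* may use the history and randomization; this does not lower optimal costs. Its state and cost at time $t$ are $X_t$ and $c_t$. Since $c_t\le|X_0|+t$, we have $v_i\le H(|i|+H)$. As usual, $v$ satisfies the Bellman equations, and a stationary optimal policy exists.

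For a finite set $S\ni i_0$ and outside values $\ell$, let $v_S(\ell)$ be the optimal value of
$$\begin{aligned}\max\ &x_{i_0}\\ \text{subject to}\ &x_i\le c_i(a)+\alpha\mathbb E_{ia}[x]&&\text{for all }i\in S\text{ and all }a,\\ &x_j=\ell_j&&\text{for all }j\notin S.\end{aligned}\tag{1}$$
This is the program of [HRT11, Remark 3.15]. It solves a finite MDP that stops at the first exit time $\zeta$ from $S$. Thus
$$v_S(\ell)=\min_{\text{strategies}}\mathbb E\Big[\sum_{t<\zeta}\alpha^tc_t+\alpha^\zeta\ell_{X_\zeta}\Big],\tag{2}$$
where the last term vanishes if $\zeta=\infty$. The basic lower bound is $\underline v_S=v_S(0)$.

A vector satisfying the inequalities of (1) at all states is a *subsolution*. If a subsolution $x$ is nonpositive outside $S$, then $\underline v_S\ge x_{i_0}$.

**Problem 2.1.** Determine the growth of
$$V(\alpha,n)=\sup_{|S|\le n}\underline v_S\qquad\text{and}\qquad N(\alpha,\varepsilon)=\min\{|S|:(1+\varepsilon)\underline v_S\ge v_0\}.$$

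A relative performance guarantee $\varepsilon$ based on $\underline v_S$ requires $|S|\ge N(\alpha,\varepsilon)$, whichever policy is assessed. Moreover, the data at the states of $S$ are consistent with all other states being absorbing and free of cost. Hence no method that uses only these data and the nonnegativity of costs can prove more than $\underline v_S$.

Below, $C$ and $\kappa$ denote positive constants that depend only on $m$ and $\boldsymbol\lambda$, unless stated otherwise. They may change between occurrences.

## 3. STRATEGIES AND BOUNDS

### 3.1. Three Strategies.

An *idling* elevator delivers its present load, if any, and then waits forever.

**Lemma 3.1 (Idling).** *There is $\beta<1$ such that, under idling from any state, $\mathbb P[\zeta>t]\le|S|\beta^t$. With capacity $q$, this holds from $i_0$ for $t\le q$. For unbounded queues it follows that*
$$\mathbb E[\zeta^2]\le C(1+\ln|S|)^2\qquad\text{and}\qquad\underline v_S\le C(1+\ln|S|)^2 .$$

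*Proof.* Choose $f$ with $h_f>0$, and put $p=\max_d\lambda_{fd}<\lambda_f$. The state $X_t$ determines the sequence of destinations released at $f$. A given sequence of length $k$ has probability at most $\binom tkp^k(1-\lambda_f)^{t-k}\le\beta^t$, where $\beta=1-\lambda_f+p$. Summing over $S$ proves the tail bound, and hence the moment bound. From $i_0$, the cost before the exit is at most $\zeta^2$. Now apply (2). □

**Lemma 3.2 (Batches).** *Let $\rho<1$.*

*(a) From every state $i$, some strategy reaches $i_0$ almost surely, at expected undiscounted cost at most $C(1+|i|)^2$.*

*(b) Fix a deadline for each floor, and call the requests released there by that deadline eligible. Some strategy from $i_0$ loads only eligible requests, and their expected total waiting time in the first $t$ steps is at most $Ct$.*

*Proof.* Let $B$ be a set of requests consisting of initial segments of the queues, identified with its count vector. We first serve $B$ and return to floor 1 within $w(B)+D$ steps, where $D=m(m+2)$.

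Regard the requests as arcs. Across each gap $b$, add $|B_b^\uparrow-B_b^\downarrow|$ empty unit arcs in the lighter direction. Every floor now has equal in-degree and out-degree. Deliver the present load and then follow unused arcs, taking requests in queue order. Such a walk can get stuck only at its starting floor, which is then exhausted. Drive to a floor with unused arcs and repeat. There are at most $m$ walks, and the arcs take $w(B)$ steps in total. This proves the time bound.

Now work in phases. Each phase serves the set $B$ of eligible requests present at its start, and is padded to length $T=w(B)+D$. In (a), all requests are eligible. If $A$ counts the releases during the phase, the next length satisfies
$$T'\le\rho T+2m\|A-T\boldsymbol\lambda\|_1+D .$$
The $L^2$-norm of the middle term is at most $C\sqrt T$. Conditionally on the past, therefore,
$$\mathbb E[T'^2]\le(1-2\kappa)T^2+C.\tag{3}$$
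The eligible requests incur cost at most $T(|B|+T)\le2T^2$ in the phase.

In (b), inequality (3) bounds the second moments of all phase lengths. The first $t$ steps lie within $t$ phases, which proves the claim.

In (a), a phase has no release with probability $(1-\lambda)^T$, and then ends in $i_0$. With the constants of (3), choose $A_0$ such that $A_0(1-\lambda)^T+\kappa T^2\ge C$ for all $T$. Consider the quantity $T^2+A_0$, replaced by zero once a phase has ended in $i_0$. It decreases in expectation by at least $\kappa T^2$ per phase. Hence the expected sum of squared phase lengths is at most $C(1+|i|)^2$. □

Call two states *adjacent* if the queues of one arise from those of the other by deleting at most one request and inserting at most one. Their elevator configurations are arbitrary. Every state is adjacent to its successors.

**Lemma 3.3 (Imitation).** *Let $i,j$ be adjacent. For every strategy from $i$, there is a strategy from $j$ such that, with the same releases, $|X'_t|\le|X_t|+C$ and $c'_t\le c_t+C$ for all $t$. In particular, every state $j$ satisfies*
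$$v_j\le v_0+CH(1+|j|).\tag{4}$$

*Proof.* The second system simulates the first. Suppose the first loads $r_1,r_2,\dots$ at times $s_1<s_2<\cdots$. The second delivers its own load and then handles these requests in the same order. Once it is free and time $s_k$ has come, it drives directly to $r_k$ and serves it.

If $r_k$ is missing from its queues, it makes the trip empty, waiting in place of loading and dropping. If its extra request is ahead of $r_k$, it first serves that request and drives back. This detour occurs at most once and takes at most $2m$ steps.

Let $s_k'$ be its loading time for $r_k$, and let $e_k$ be the length of the detour made there. Then $s_1'-s_1\le2m+e_1$. Between consecutive loadings, the first system needs at least the time of the direct route. Thus
$$s_k'-s_k\le\max\{m,\ s'_{k-1}-s_{k-1}\}+e_k .$$
All delays are at most $4m$, so $|X'_t|\le|X_t|+4m+1$. The cost bound follows, and adjacent states have values differing by at most $CH$. Inserting the requests of $j$ one at a time gives (4). □

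### 3.2. The Order of the Optimal Cost.

**Lemma 3.4.** *Let $\lambda^*=\max_f\lambda_f$. For every capacity $2\le q\le\infty$,*
$$\frac{v_0}{H}\ge\alpha\Big(\lambda-\frac{\lambda^*}{1+\alpha\lambda^*}\Big)\ge\kappa .$$

*Proof.* Let $x_t$ be the probability that a request appears at time $t$ and is loaded at once, with $x_0=0$. This requires an empty elevator at its floor. The elevator's configuration at time $t$ is fixed before that release, so $x_t\le\lambda^*(1-x_{t-1})$. Consequently, $x=(1-\alpha)\sum_t\alpha^tx_t$ satisfies $x\le\alpha\lambda^*(1-x)$.

A release that is not loaded at once forces $c_t\ge1$. This includes a rejected release, because $q\ge2$. Hence $v_0/H\ge\alpha\lambda-x$. □

For each gap, choose a direction with the larger traffic rate. Give a request the *weight* two, plus twice the number of gaps it crosses in the chosen direction. Let $Y_t$ be the total waiting weight, so that $2|X_t|\le Y_t\le2m|X_t|$. Let $Z_t$ be the weight released in the first $t$ steps, minus $\rho t$. This is a centered random walk with bounded, nonconstant steps.

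**Lemma 3.5.** *Under every strategy and for all $s\le t$,*
$$Y_t\ge Y_s+Z_t-Z_s+(\rho-1)(t-s)-3m .$$

*Proof.* Of the requests loaded at times $s,\dots,t-1$, all but the last are also delivered in this period. Each of those takes two steps for loading and dropping. Crossing a gap $k$ times in one direction takes at least $2k-1$ moves across it. Their total weight is therefore at most $t-s+m$. The last request weighs at most $2m$. □

**Proposition 3.6.** *As $\alpha\to1$, the cost $v_0$ has order $H$ if $\rho<1$, order $H^{3/2}$ if $\rho=1$, and order $H^2$ if $\rho>1$.*

*Proof.* For $\rho<1$, use Lemma 3.4 and Lemma 3.2(b) without deadlines. For $\rho>1$, Lemma 3.5 gives $\mathbb E|X_t|\ge\kappa t-C$, and $v_0\le H^2$ always holds. For $\rho=1$, Lemma 3.5 and the central limit theorem give $\mathbb E|X_t|\ge\kappa\sqrt t-C$. It remains to construct a strategy of cost $O(H^{3/2})$ for $\rho=1$.

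Form a digraph with request arcs $(f,d)$ of rate $\lambda_{fd}$ and duration $|f-d|+2$. Across each gap $b$, add an empty arc in the lighter direction, of rate $|\boldsymbol\lambda_b^\uparrow-\boldsymbol\lambda_b^\downarrow|$ and duration one. Discard arcs of rate zero and isolated floors. The rates form a circulation, so every component $G$ is strongly connected. Let $\rho_G$ be the sum of rate times duration over its arcs. Then $\sum_G\rho_G=1$.

In $G$, consider the walk that chooses outgoing arcs in proportion to their rates and spends their durations on them. The current arc and the progress along it form a finite irreducible Markov chain. Each of its states has stationary probability equal to the rate of the arc divided by $\rho_G$.

Let $D_f^G(s)$ count the request arcs started at $f$ within $s$ steps. By Poisson's equation for this chain, $D^G_f(s)-\lambda_fs/\rho_G$ is a martingale with bounded increments plus a bounded term. Doob's inequality gives
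$$\mathbb E\max_{s\le t}|D^G_f(s)-\lambda_fs/\rho_G|\le C\sqrt t .$$

The elevator executes these walks in rounds. In each round it visits every component $G$, resumes its walk for $\lceil\rho_G\sqrt H\rceil$ steps, and finishes the current arc. At floor $f$, the walk first decides whether to take a request arc. If so, the elevator attempts to load, and the destination of the loaded request selects the arc. If the queue is empty, it draws a destination with the same distribution and makes the trip empty. No destination is inspected before it is loaded, so each walk has the stated law.

A round takes $\sqrt H+O(1)$ steps. By real time $s$, the walk in $G$ has therefore made $\rho_Gs+O(\sqrt H+s/\sqrt H)$ steps. The number $D_f(s)$ of loading attempts at $f$ satisfies
$$\mathbb E\max_{s\le t}|D_f(s)-\lambda_fs|\le C(\sqrt t+\sqrt H+t/\sqrt H).$$
The same estimate holds for the number $A_f(s)$ of releases at $f$. If $s\le t$ is the last time at which queue $f$ is empty, then
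$$n_f(X_t)\le A_f(t)-A_f(s)-D_f(t)+D_f(s)+1 .$$
Thus $\mathbb E|X_t|\le C(\sqrt t+\sqrt H+t/\sqrt H)$. Summing with the factors $\alpha^t$ completes the proof. □

### 3.3. Relative Values.

Throughout this subsection, $\rho<1$. We construct an approximate subsolution that almost equals $v$ at $i_0$ and is constant at high levels.

**Lemma 3.7.** *There is a constant $C_0$ such that $y=v_0-C_0$, $g=y/H$ and $u_i=v_i-y$ satisfy:*

*(a) $|g|\le C$ and $1\le u_i\le C(1+|i|)^2$;*

*(b) $u_i\ge\kappa|i|\min\{|i|,H\}-C$;*

*(c) $|\sqrt{u_i}-\sqrt{u_j}|\le C$ for adjacent states $i,j$.*

*Proof.* (a) Lemma 3.2 gives $v_0\le CH$ and $v_i\le v_0+C(1+|i|)^2$. Since $v_i\ge|i|-1$, the vector $v$ attains its minimum at some $i^*$. The Bellman equation there yields $|i^*|-1\le v_{i^*}/H\le C$. Hence $i^*$ belongs to a finite set independent of $\alpha$.

Each fixed state $j$ can be reached from $i_0$ at a finite expected undiscounted cost $C_j$. Indeed, attempt a fixed path to $j$, return to $i_0$ by Lemma 3.2(a) upon failure, and repeat. Thus $v_0\le C_j+v_j$. Applying this on the finite set gives $C_0$ and proves (a).

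We record the consequences
$$u_i=\min_a\{c_i(a)-g+\alpha\mathbb E_{ia}[u]\},\qquad c_i(a)-g\ge\kappa\sqrt{u_i}-C.\tag{5}$$

(b) Iterate the first relation for $\lfloor\min\{|i|,H\}/2\rfloor$ steps. During these steps the level is at least $|i|/2$, and $\alpha^t\ge1/2$. For large $|i|$ we get $c_t-g\ge|i|/4$, which proves (b). Bounded levels are covered by the additive constant.

(c) By (5), outside a fixed finite set an optimal action satisfies
$$\alpha\mathbb E_{ia}[\sqrt u]\le\sqrt{\alpha\mathbb E_{ia}[u]}\le\sqrt{u_i-\kappa\sqrt{u_i}}\le\sqrt{u_i}-\kappa/2 .$$
The time $\tau$ at which an optimal policy from $i$ enters this set therefore satisfies $\mathbb E\sum_{t<\tau}\alpha^t\le C\sqrt{u_i}$.

From $j$, imitate this policy until $\tau$ and act optimally afterwards. At time $\tau$ both systems have bounded levels, so their values differ by at most $C$ by (a). Lemma 3.3 now gives
$$u_j\le u_i+C\sqrt{u_i}\le(\sqrt{u_i}+C/2)^2 .$$
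Adjacency is symmetric, so (c) follows. □

**Lemma 3.8 (Flattening).** *There are constants $\theta,C_1>0$ with the following property. Let $L\ge1$, $H\ge C_1L$ and $\delta=C_1e^{-\theta L}$. Then there are a vector $z$, a number $z_\infty$ and an integer $1\le R\le C_1L$ such that:*

*(a) $z_i\le c_i(a)+\alpha\mathbb E_{ia}[z]+\delta$ for all $i,a$;*

*(b) $y\le z_i\le\min\{v_i,\ y+L^2\}$ for all $i$, and $z_{i_0}\ge v_0-\delta$;*

*(c) $z_i=z_\infty$ whenever $|i|\ge R-1$, and $R\ge z_\infty/H+L+2$.*

*Proof.* Define
$$\psi(x)=\min\{1,e^{\theta(x-L)}\},\qquad\phi(s)=\int_0^s\big(1-\psi(\sqrt t)\big)\,dt,\qquad z_i=y+\phi(u_i).$$
Let $\kappa$ be the constant in (5), and let $\Lambda$ be the constant in Lemma 3.7(c). Fix $\theta>0$ with $(e^{\theta\Lambda}-1)\Lambda(2+\Lambda)\le\kappa/4$. We require $C_1\ge4/\kappa$.

Fix $i,a$. Put $s=u_i$, $x=\sqrt s\ge1$ and $\bar c=c_i(a)-g$. For a successor $j$ we have $|u_j-s|\le\Lambda(2+\Lambda)x$. For $t$ between $s$ and $u_j$ we have $|\psi(\sqrt t)-\psi(x)|\le(e^{\theta\Lambda}-1)\psi(x)$. Therefore
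$$\phi(u_j)\ge\phi(s)+(1-\psi(x))(u_j-s)-\tfrac\kappa4x\psi(x).$$
Taking expectations and using $\alpha\mathbb E_{ia}[u]\ge s-\bar c$, we obtain
$$c_i(a)+\alpha\mathbb E_{ia}[z]-z_i\ge\psi(x)\bar c-\frac{\phi(s)-(1-\psi(x))s}{H}-\tfrac\kappa4x\psi(x).$$
The numerator is at most $\psi(x)\min\{s,L^2\}\le\psi(x)Lx$. For $s\le L^2$ this follows from $\phi(s)\le s$. For $s\ge L^2$ it follows from $\psi(x)=1$ and $\phi(s)\le L^2$.

By (5) and $L/H\le\kappa/4$, the right-hand side is thus at least $\psi(x)(\kappa x/2-C)$. This is negative only for bounded $x$, where $\psi(x)\le Ce^{-\theta L}$. This proves (a).

Part (b) follows from $0\le\phi(s)\le\min\{s,L^2\}$ and
$$v_0-z_{i_0}=\int_0^{C_0}\psi(\sqrt t)\,dt\le Ce^{-\theta L}.$$
Finally, $\phi$ is constant on $[L^2,\infty)$. Lemma 3.7(b) gives $u_i\ge L^2$ for $|i|\ge CL$, and $z_\infty/H\le g+L^2/H\le C+L$. This proves (c) for sufficiently large $C_1$. □

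## 4. THE SIZE OF GOOD INDUCED MDPS

### 4.1. Loads Below One.

**Theorem 4.1.** *Let the queues be unbounded, $\rho<1$ and $\sigma>0$. As $n\to\infty$ and $\alpha\to1$, at arbitrary relative speeds,*
$$V(\alpha,n)=(1+o(1))\min\Big\{v_0,\ \frac{(\ln n)^2}{2\sigma^2}\Big\}.$$

*Proof. No set does better.* We always have $\underline v_S\le v_0$. Let $|S|\le n$, and put
$$x=\ln n,\qquad\tau=(x+2x^{2/3})/\sigma^2,\qquad T_f=\lceil\tau h_f\rceil,\qquad T=\max_fT_f .$$
Abandon the requests that appear at floor $f$ at times $T-T_f+1,\dots,T$. Serve the earlier requests by Lemma 3.2(b). From time $T$ on, idle. The expected cost before time $T$ is at most
$$\sum_f\lambda_fT_f^2/2+CT=\frac{x^2}{2\sigma^2}+O(x^{5/3}).$$

Let $\omega$ list, for each floor, the sequence of abandoned destinations, and let $I(\omega)$ be their total information. Conditioning on the start floors of all releases shows that any particular value $\omega'$ has probability at most $e^{-I(\omega')}$.

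The variable $I(\omega)$ is a sum of $T$ independent bounded terms. Its mean is $\sum_f\lambda_fh_fT_f\ge x+2x^{2/3}$. By Chebyshev's inequality,
$$\mathbb P[I(\omega)<x+x^{2/3}]=O(x^{-1/3}).$$

The sequences in $\omega$ are final segments of the queues of $X_T$. Hence at most $n(T+1)^m$ values of $\omega$ are compatible with $X_T\in S$. It follows that
$$\mathbb P[X_T\in S]\le O(x^{-1/3})+n(T+1)^me^{-x-x^{2/3}}=O(x^{-1/3}).$$
On this event $|X_T|\le T$, so Lemma 3.1 bounds the expected remaining cost before the exit by $O(x^2)$. By (2), uniformly in $\alpha$,
$$\underline v_S\le\frac{(\ln n)^2}{2\sigma^2}+O\big((\ln n)^{5/3}\big).\tag{6}$$

*Some set does as well.* Fix $\eta\in(0,1)$. By Lemma 3.4, we can fix $L$, independently of $\alpha$, such that $3\delta H\le\eta v_0$ in Lemma 3.8. Let $H\ge C_1L$, and take $z$ and $R$ from that lemma. For any $0<B\le(1-\eta)v_0$, we construct a set $S$ with
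$$\underline v_S\ge B\qquad\text{and}\qquad\ln|S|\le(\sigma+\eta)\sqrt{2B}+C_\eta\ln(2+B).\tag{7}$$

Give a request at floor $f$ the score $\xi=\iota-h_f-\eta$. Scores are bounded and have negative mean. Thus there is $\vartheta>0$ with $\mathbb E[e^{\vartheta\xi}\mid f]\le1$ for all $f$. Let $J_f(i)$ be the largest total score of a final segment of queue $f$, the empty segment included. Define
$$\Phi(i)=\sum_f\frac{(n_f(i)-R)_+^2}{2\lambda_f}+\delta\sum_f\big(e^{\vartheta J_f(i)}-1\big).$$
Then $\Phi\ge0$ and $\Phi(i_0)=0$. Loading a request does not increase $\Phi$.

A release at $f$ replaces $J_f$ by $(J_f+\xi)_+$, which raises $e^{\vartheta J_f}$ by at most one in expectation. It raises the quadratic term by $(n_f-R+\frac12)_+/\lambda_f$. Since it occurs with probability $\lambda_f$, every action satisfies
$$\mathbb E_{ia}[\Phi]-\Phi(i)\le(|i|-R+\tfrac12)_++\delta.\tag{8}$$

Put $\Delta=z_{i_0}-B\ge2\delta H$ and $z'=z-\Phi-\Delta$. We claim that $z'$ is a subsolution. For $|i|<R$, Lemma 3.8(a) and (8) give
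$$z'_i-\alpha\mathbb E_{ia}[z']\le c_i(a)+2\delta-\Delta/H\le c_i(a).$$
For $|i|\ge R$, the vector $z$ equals $z_\infty$ at $i$ and at its successors. Hence
$$z'_i-\alpha\mathbb E_{ia}[z']\le z_\infty/H+|i|-R+\tfrac12\le|i|-1\le c_i(a).$$
This proves the claim.

Let $S=\{i:\Phi(i)<B+L^2\}$. By Lemma 3.8(b), $z'_i\le B+L^2-\Phi(i)$, so $z'\le0$ outside $S$. Therefore $\underline v_S\ge z'_{i_0}=B$.

It remains to count $S$. Its states satisfy
$$\sum_f(n_f-R)_+^2/\lambda_f\le2(B+L^2)\qquad\text{and}\qquad J_f\le C_\eta\ln(2+B).$$
Moreover, $\big(\sum_f\lambda_f(h_f+\eta)^2\big)^{1/2}\le\sigma+\eta$. By Cauchy–Schwarz, the total information $I$ of the waiting requests obeys
$$I\le\sum_f\big((h_f+\eta)n_f+J_f\big)\le(\sigma+\eta)\sqrt{2B}+C_\eta\ln(2+B)=:I_{\max}.$$
For fixed queue lengths, the numbers $e^{-I}$ sum to one over all contents. Thus at most $e^{I_{\max}}$ contents occur. The number of length vectors and elevator configurations is polynomial in $2+B$. This proves (7).

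Finally, choose
$$B=(1-\eta)\min\Big\{v_0,\ \frac{(\ln n)^2}{2(\sigma+\eta)^2}\Big\}.$$
Then (7) gives $|S|\le n$ for all large $n$, uniformly in $\alpha$. Letting $\eta\to0$ completes the proof. □

Since $v_0\to\infty$, solving for $n$ gives the size of the smallest certificate.

**Corollary 4.2.** *Under the same assumptions, for fixed $\varepsilon>0$ and $\alpha\to1$,*
$$\ln N(\alpha,\varepsilon)\sim\sigma\sqrt{\frac{2v_0}{1+\varepsilon}} .$$

**Remark 4.3.** Suppose $v_0/H$ is bounded, and the differences $v_i-v_0$ are bounded below by a constant and above by a finite function of $i$, uniformly in $\alpha$. Then $v_0/H$ converges to the optimal long-run average cost $g^*$ [Sen99, Theorem 7.2.3]. Lemma 3.7 verifies these conditions. Hence $\ln N\sim\sigma\sqrt{2g^*H/(1+\varepsilon)}$. To leading order, doubling the horizon raises the number of states to the power $\sqrt2$.

### 4.2. All Loads.

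**Theorem 4.4.** *Let the queues be unbounded and $\sigma>0$. For fixed traffic and fixed $\varepsilon>0$, as $\alpha\to1$,*
$$\ln N(\alpha,\varepsilon)=\Theta(\sqrt{v_0})=\begin{cases}\Theta(H^{1/2}),&\rho<1,\\ \Theta(H^{3/4}),&\rho=1,\\ \Theta(H),&\rho>1.\end{cases}$$

*Proof.* The second equality is Proposition 3.6. Lemma 3.1 gives $\ln N\ge\kappa\sqrt{v_0/(1+\varepsilon)}-1$. For $\rho<1$, the matching upper estimate is Corollary 4.2.

For $\rho>1$, let $S=\{i:|i|\le r\}$ with $r=\lceil AH\rceil$. No exit occurs by time $r$, so
$$v_0-\underline v_S\le\sum_{t\ge r}t\alpha^t\le(A+2)e^{-A}H^2 .$$
A sufficiently large constant $A$ gives the required accuracy, and $\ln|S|=O(H)$.

Now let $\rho=1$ and $S=\{i:|i|<r\}$ with $r=\lceil AH^{3/4}\rceil$. Take a strategy attaining $\underline v_S$. Let $\Gamma$ be independent of the process, with $\mathbb P[\Gamma=t]=(1-\alpha)\alpha^t$. Then
$$\underline v_S=\mathbb E\sum_{t\le\Gamma,\ t<\zeta}c_t=H\,\mathbb E[c_\Gamma;\ \Gamma<\zeta]\le CH^{3/2}.\tag{9}$$
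To exit, the process must visit every level below $r$. For $r\ge6$, this has undiscounted cost at least $r^2/4$. Therefore $\mathbb P[\zeta\le\Gamma]\le C/A^2$.

Let $Q=\max_{t\le\Gamma}|X_t|$ if $\Gamma<\zeta$, and $Q=0$ otherwise. In the first case, Lemma 3.5 yields
$$2Q\le2m|X_\Gamma|+2\max_{t\le\Gamma}|Z_t|+3m .$$
By (9) and Doob's inequality, $\mathbb EQ\le C\sqrt H$.

Fix an integer $k_0$, and consider the levels $x_k=2^k\lceil\sqrt H\rceil$ for $1\le k\le k_0$. They are below $r$ for large $H$. Since $\sum_kx_k\mathbb P[Q\ge x_k]\le2\mathbb EQ$, one of them, say $x$, satisfies
$$x\,\mathbb P[Q\ge x]\le C\sqrt H/k_0 .$$
Let $\tau\le\zeta$ be the first time at level $x$. Then
$$\mathbb E\alpha^\tau=\mathbb P[\tau\le\Gamma]\le\mathbb P[Q\ge x]+C/A^2 .$$

Follow the strategy until $\tau$ and act optimally afterwards. By (4), states at level $x$ have value at most $CHx$. Hence
$$v_0-\underline v_S\le CHx\,\mathbb E\alpha^\tau\le CH^{3/2}\Big(\frac1{k_0}+\frac{2^{k_0}}{A^2}\Big).$$
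Choose first $k_0$ and then $A$ sufficiently large. As $v_0\ge\kappa H^{3/2}$, we obtain $(1+\varepsilon)\underline v_S\ge v_0$ with $\ln|S|=O(H^{3/4})$. □

### 4.3. Comparison.

We compare $\underline v_S$ with two other bounds on the sets $S_r=\{i:|i|\le r\}$. The first is the upper bound $\overline v_S=v_S(\ell)$ with $\ell_j=H(|j|+H)$.

The second follows the idea of best-case re-entry [CS84]. In (1), replace all outside values by one *variable* $x_{\rm out}$, and add the constraints
$$x_{\rm out}\le x_i\quad(i\in S_r),\qquad(1-\alpha)x_{\rm out}\le r .$$
Call the optimal value $\hat v_r$. Stage costs outside $S_r$ are at least $r$. Every feasible solution therefore extends to a bounded subsolution, and $\hat v_r\le v_0$.

**Proposition 4.5.** *Let the queues be unbounded and $\rho<1$.*

*(a) For large $H$, some $S_r$ with at most $H^C$ states satisfies $\overline v_{S_r}\le v_0+1$.*

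*(b) For $0<\varepsilon\le1$ and $H\ge C\ln(2/\varepsilon)$, some $S_r$ with at most $(2/\varepsilon)^C$ states satisfies $(1+\varepsilon)\hat v_r\ge v_0$.*

*Proof.* (a) Use Lemma 3.8 with $L=4\theta^{-1}\ln H$. By Lemma 3.7(b), there is $r\le CL$ such that $v_j-z_j\ge u_j-L^2\ge1$ for $|j|>r$. Put
$$W=H(r+1+H),\qquad\bar z=v+W(v-z+\delta H).$$
For an optimal action, Lemma 3.8(a) gives $\bar z_i\ge c_i(a)+\alpha\mathbb E_{ia}[\bar z]$. At level $r+1$ we have $\bar z_j\ge W=\ell_j$. By (2),
$$\overline v_{S_r}\le\bar z_{i_0}\le v_0+W\delta(1+H)\le v_0+1$$
for large $H$.

(b) Use Lemma 3.8 with $r=R+\lceil L\rceil$, and set
$$x_i=z_i-\min\{L(|i|-R)_+,\ z_\infty-y\}-\delta H,\qquad x_{\rm out}=y-\delta H .$$
Then $x_i\ge x_{\rm out}$ everywhere, with equality for $|i|\ge r$. Also $x_{\rm out}/H\le r$. For $|i|<R$, the inequalities of (1) follow from Lemma 3.8(a). For $|i|\ge R$,
$$x_i-\alpha\mathbb E_{ia}[x]\le z_\infty/H+L\le R-2\le c_i(a).$$
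Thus $\hat v_r\ge v_0-\delta(1+H)$. By Lemma 3.4, it suffices to take $L=C\ln(2/\varepsilon)$. □

By (a), the asymptotics of Corollary 4.2 also describe the total number of states needed for a two-sided approximation. By (b), the obstacle disappears if the program also uses a lower bound on the stage costs outside $S$.

## 5. APPLICATION TO THE ORIGINAL BENCHMARK

### 5.1. Improved Bounds.

The computations in [HRT11] use finite queues and state-specific outside values. The next theorem covers both. It shows that improving the coefficient of $H$ in such outside values is expensive.

**Theorem 5.1.** *Let $\sigma>0$ and $2\le q\le\infty$, with arbitrary load. Suppose that*
$$0\le\ell_j\le\gamma H+K(1+|j|)^2\quad\text{for all }j,$$
*where $\gamma\ge0$. If $v_S(\ell)\ge(\gamma+\eta)H$ for some $\eta>0$, then*
$$\ln|S|\ge\kappa\min\{q,\sqrt H\}-C .$$
*Here $\kappa$ and $C$ depend only on the traffic, $c_p$, $K$ and $\eta$.*

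*Proof.* Apply (2) to idling, and let $t\le q$ be an integer. On $\{\zeta\le t\}$, the expression in (2) is at most $\gamma H+C(1+t)^2$. In all cases it is at most $\gamma H+CH\min\{q,H\}$, because $|X_s|\le\min\{s,mq\}$. Lemma 3.1 therefore gives
$$\eta H\le C(1+t)^2+C|S|\beta^tH\min\{q,H\}.$$
For bounded $H$ the theorem is trivial. Otherwise take $t=\lfloor\min\{q,\kappa\sqrt H\}\rfloor$, with $\kappa$ so small that the first term is at most $\eta H/2$. Since $\min\{q,H\}\le C(1+t)^2$, we obtain $|S|\ge\beta^{-t}/(C(1+t)^2)$. Taking logarithms proves the claim. □

**Corollary 5.2.** *Let $\sigma>0$, and let $\ell$ be the outside values of [HRT11, Section 5.3.1] for one elevator. There are $\varepsilon_0>0$ and $\alpha_0<1$, depending only on the traffic, such that the following holds for all $q\ge2$ and $\alpha\ge\alpha_0$. If $(1+\varepsilon_0)v_S(\ell)\ge v_0$, then $\ln|S|\ge\kappa\min\{q,\sqrt H\}-C$, with constants depending only on the traffic and $c_p$.*

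*Proof.* These outside values have two parts. The part for future requests is $\gamma H$ with $\gamma=\lambda-\lambda^*$. The other part is the discounted waiting cost of a relaxed schedule for the present requests. That schedule has length $O(1+|j|)$, so its cost is $O((1+|j|)^2)$.

As $\alpha\to1$, the lower bound on $v_0/H$ in Lemma 3.4 tends to $\gamma+(\lambda^*)^2/(1+\lambda^*)$, which exceeds $\gamma$. Thus Theorem 5.1 applies for small enough $\varepsilon_0$ and $\eta$. □

With capacity $q$, the whole state space has $e^{O(q)}$ elements. For $H\ge q^2$, a fixed positive power of its size is therefore necessary, up to a constant factor.

### 5.2. Studied Instance.

For the distribution `sp` of [HRT11, Table 3], the definitions give $\rho=6.5\lambda$ and $\sigma^2\approx0.926\lambda$. The critical release probability is $2/13$. The simulations in that paper use $\lambda=0.1$, so $\rho=0.65$. With unbounded queues, the second term in Theorem 4.1 is then about $5.4(\ln n)^2$. The certified computations use $\lambda=0.2$ and $q=4$, which corresponds to $\rho=1.3$.

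### 5.3. Limitations.

Our estimates are asymptotic and give no numerical threshold for $q=4$ or $\alpha=0.8$. We determine the leading constant only for $\rho<1$, unbounded queues and zero outside values. We construct good sets directly and do not claim that a particular pricing rule finds them. Several elevators, the maximum waiting time, and methods that aggregate states are not covered.

## 6. CONCLUSION

For the single-elevator waiting-time model with unbounded queues and positive destination entropy, $n$ states can certify a cost of order at most $(\ln n)^2$. Below critical load we found the exact leading constant, and at every load we found the order of the logarithm of the smallest certificate. No improvement of the state selection can therefore make the induced lower bound polynomial in the horizon. For loads below one, changing the treatment of the outside states does remove the obstacle.

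The leading constants for $\rho\ge1$ remain open. At $\rho=1$, we expect the constant to be described by an optimal stopping problem for a reflected Brownian workload.
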